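# RIGID SIDE CONDITIONS IN THE FUNCTIONAL CALCULUS

Claude

*Autonomous unpublished manuscript*

In 1940 Goldstine[1] studied the minima of a functional subject to a side condition $g(x)=0$, where $g$ maps one Banach space into another. Suppose that $x$ is *regular*, so that $g'(x)$ is onto, and that the kernel of $g'(x)$ has a closed complement. He showed that every vector of the kernel is then tangent to an arc of solutions, which is his hypothesis (a). He also eliminated the side condition by a change of variables of class $C''$.

The multiplier rule is known to survive without the complement, by the theorems of Lusternik and Graves.[2] That something must be lost appears from a device of Douady.[3] If $Q:V\to Z$ is a linear surjection, the space of solutions $(u,y)$ of $Qu=ty$ is isomorphic to $V$ when $t\neq0$, but equals $\ker Q\oplus Z$ when $t=0$. The set of all solutions $(t,u,y)$ is nevertheless an analytic manifold away from one hyperplane, and it has many symmetries.

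It is shown below that all Lipschitz symmetry can be lost, even for a quadratic equation in a classical space. For $1\le p<2$ we construct on $L_p(0,1)$ a quadratic side condition, regular at every point, whose solution set $S$ is connected and infinite-dimensional and is *rigid*: the only bi-Lipschitz map of an open part of $S$ into $S$ is the inclusion. Thus Goldstine's arcs exist everywhere on $S$, while his elimination is possible nowhere, even by a bi-Lipschitz change of variables.

We also determine how regularly a direction of variation can be made to depend on the point. In $L_p$, with $1<p<\infty$ and $p\ne2$, the critical Hölder exponent is
$$\alpha=\min(p/2,\;2/p).$$
At a regular point of a side condition of class $C''$, every tangent vector extends locally to a Hölder tangent field of any exponent below $\alpha$, and of exponent $\alpha$ if $p<2$. For a suitable quadratic side condition, every local tangent field with modulus of continuity $o(r^\alpha)$ is zero. In $c_0$ and $C[0,1]$ there need be no nonzero uniformly continuous field. A further example has no nonzero Lipschitz field although all its tangent spaces are isomorphic to Hilbert space. I know of no earlier examples of these kinds.

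**1. Tangent fields.** All spaces are real Banach spaces, $p'$ is the exponent conjugate to $p$, and $N(x)$ is the kernel of $g'(x)$. A *tangent field* on a set $O$ is a function $v$ with $v(x)\in N(x)$ for $x\in O$. A function $v$ has *modulus* $\omega$ if $\omega$ is nondecreasing, $\omega(0+)=0$, and $\|v(x)-v(\bar x)\|\le\omega(\|x-\bar x\|)$.

THEOREM 1.1. *Let $g$ map a region of a space $X=L_p(\mu)$, $1<p<\infty$, into a Banach space $Y$. Suppose that $x_0$ is regular and that $g'$ is Lipschitz near $x_0$, as it is when $g$ is of class $C''$. Let $\beta=p/2$ if $p\le2$, and let $0<\beta<2/p$ if $p>2$. Then every $\xi\in N(x_0)$ is the value at $x_0$ of a $\beta$-Hölder tangent field on a neighborhood of $x_0$.*

Suppose first that $p\le2$. On a small ball about $x_0$ we have $\|\lambda g'(x)\|\ge c\|\lambda\|$ for all $\lambda\in Y^*$, with $c>0$. Let $v(x)$ be the point of $N(x)$ nearest to $\xi$, and put $w=\xi-v(x)$ and $A=g'(x)$. The functional $\psi=|w|^{p-1}\operatorname{sgn}w$ vanishes on $N(x)$, so $\psi=\lambda A$ for some $\lambda\in Y^*$. All these quantities are bounded on the ball.

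Let bars denote the same quantities at a second point $\bar x$, and put
$$d=\|x-\bar x\|,\qquad \Delta=\langle\psi-\bar\psi,\,w-\bar w\rangle .$$
We have the pointwise inequalities
$$(\psi-\bar\psi)(w-\bar w)\ge(p-1)|w-\bar w|^2(|w|+|\bar w|)^{p-2},\qquad |\psi-\bar\psi|\le2|w-\bar w|^{p-1}.$$
With Hölder's inequality they give
$$\|v-\bar v\|^2\le C\Delta,\qquad \|\psi-\bar\psi\|_{p'}^{p'}\le C\Delta. \tag{1.1}$$
Since $Av=\bar A\bar v=0$,
$$\Delta=(\lambda-\bar\lambda)(A-\bar A)\bar v+\bar\lambda(A-\bar A)(\bar v-v).$$
Moreover $(\lambda-\bar\lambda)A=\psi-\bar\psi+\bar\lambda(\bar A-A)$, so that $\|\lambda-\bar\lambda\|\le C(\Delta^{1/p'}+d)$. Hence
$$\Delta\le Cd\,(\Delta^{1/p'}+\Delta^{1/2}+d).$$
As $\Delta$ and $d$ are bounded and $1/p'\le1/2$, it follows that $\Delta\le Cd^p$. Now (1.1) gives $\|v-\bar v\|\le Cd^{p/2}$.

For $p>2$ we use Ball's extension theorem, together with the fact that $L_p$ has Markov type 2, in the following form.[4] There is a constant $\kappa$, depending only on $p$, with this property: if the norm of a Banach space $E$ satisfies Clarkson's inequality
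$$\Big\|\frac{a+b}2\Big\|^p+\Big\|\frac{a-b}2\Big\|^p\le\frac{\|a\|^p+\|b\|^p}2, \tag{1.2}$$
then every $(2/p)$-Hölder map of a subset of $L_p(\mu)$ into $E$ extends to all of $L_p(\mu)$, with its Hölder constant multiplied by at most $\kappa$. The next lemma turns extension into lifting.

LEMMA 1.1. *Let $X=L_p(\mu)$, $2<p<\infty$, and $0<\beta<2/p$. Let $Q$ be the quotient map of $X$ onto a quotient space $Y$, and let $\Omega\subset X$ have diameter at most 1. Then every $\beta$-Hölder map $b:\Omega\to Y$ is of the form $Qw$ with $w:\Omega\to X$ $\beta$-Hölder.*

We may suppose that the Hölder constant of $b$ is at most 1. Write $\alpha=2/p$ and $\gamma=\alpha-\beta$, and let $[w]$ denote the $\alpha$-Hölder constant of $w$. Choose $0<\eta<1$ with $4\kappa\eta^\gamma\le1$, and put
$$c=2\kappa+1,\quad K=8\kappa c\,\eta^{-\beta},\quad \Lambda=K\eta^\gamma+2c\,\eta^{-\beta},\quad s_k=\eta^k .$$
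Then $2\kappa\Lambda\le K$. We shall construct maps $w_k:\Omega\to X$ such that
$$\sup\|Qw_k-b\|\le cs_k^\beta,\qquad [w_k]\le Ks_k^{-\gamma}. \tag{1.3}$$

For $w_0$ take a constant whose image under $Q$ is a value of $b$. Given $w_k$, put $s=s_{k+1}$ and take a maximal $s$-separated subset of $\Omega$. At each of its points $z$ choose $u(z)$ with $Qu(z)=b(z)$ and $\|u(z)-w_k(z)\|\le cs_k^\beta$. On this subset
$$[u]\le Ks_k^{-\gamma}+2cs_k^\beta s^{-\alpha}=\Lambda s^{-\gamma},\qquad [Qu]\le s^{-\gamma}.$$
Inequality (1.2) holds in $X$ and passes to quotients. It therefore holds for the equivalent norm $(\Lambda^{-p}\|a\|^p+\|Qa\|^p)^{1/p}$ on $X$. Extending $u$ with respect to this norm gives $w_{k+1}$ with
$$[w_{k+1}]\le2\kappa\Lambda s^{-\gamma},\qquad [Qw_{k+1}]\le2\kappa s^{-\gamma}.$$
Every point of $\Omega$ lies within $s$ of the separated set, on which $Qw_{k+1}=b$. This proves (1.3) for $k+1$, and also shows that $\sup\|w_{k+1}-w_k\|\le(c+2K)s_k^\beta$.

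Thus the $w_k$ converge to a map $w$ with $Qw=b$ and $\sup\|w-w_k\|\le Cs_k^\beta$. If $s_{k+1}<\|z-\bar z\|\le s_k$, then $\|w(z)-w(\bar z)\|\le(2C+K)s_k^\beta$, and the lemma follows.

To finish the proof of the theorem, identify $Y$ with $X/N(x_0)$ and let $\Omega$ be the ball $\|z\|\le1/2$. Consider the operator
$$(G_\rho w)(z)=g'(x_0+\rho z)\,w(z)$$
between the Banach spaces of $\beta$-Hölder maps of $\Omega$ into $X$ and into $Y$ which vanish at 0. By the lemma $G_0$ is onto. Since $\|G_\rho-G_0\|\le C\rho$, the operator $G_\rho$ is onto for small $\rho>0$. Solve $(G_\rho w)(z)=g'(x_0+\rho z)\xi$. Then $v(x_0+\rho z)=\xi-w(z)$ is the desired field.

In an arbitrary Banach space the last argument yields *continuous* tangent fields. One uses bounded continuous maps, with the theorem of Bartle and Graves[5] in place of the lemma.

**2. A class of quadrics.** By a *regular quadric* in $X$ we mean the zero set $S$ of a continuous polynomial $g$ of degree at most two, with values in a Banach space, such that every point of $X$ is regular, every $N(x)$ is infinite-dimensional, and $S$ is nonempty and arcwise connected. An *open part* of $S$ is a nonempty relatively open subset.

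Goldstine's hypothesis (a) holds at every point $x$ of such a set. Write $g(x+\xi)=g'(x)\xi+B(\xi,\xi)$, take $\xi_1\in N(x)$, and solve successively
$$g'(x)\xi_k=-\sum_{0<i<k}B(\xi_i,\xi_{k-i}),\qquad \|\xi_k\|\le C\sum_{0<i<k}\|\xi_i\|\,\|\xi_{k-i}\|.$$
These norms grow at most geometrically, so $x+\sum b^k\xi_k$ is an analytic arc in $S$ for small $b$.

A regular quadric in $X$ is also one in any space $X\oplus X'$, since we may adjoin the equation $x'=0$. It will therefore suffice to construct each example in a space isomorphic to a complemented subspace of the prescribed space.

The construction starts from separable spaces $X_n,Y_n$ and operators $T_n,U_n:X_n\to Y_n$, subject to the following conditions.

(i) The norms of $T_n$ and $U_n$ are bounded independently of $n$.

(ii) For each $R$ there is a constant $C_R$ such that, for all $n$ and $|t|\le R$, every $z\in Y_n$ has a preimage under $T_n-tU_n$ of norm at most $C_R\|z\|$.

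(iii) None of the operators $T_n-tU_n$, with $t$ real, is injective.

Let $X$ and $Y$ be the $\ell_p$-sums of these spaces, $1\le p<\infty$, or else their $c_0$-sums. The affine functions $t=\varphi+c$ on $X$ with $\|\varphi\|\le1$ and $|c|\le1$ form a compact metrizable set under pointwise convergence. Those which depend on finitely many coordinates are dense in it. Fix a countable dense family $\mathcal A$ of the latter.

Choose $t_n=\varphi_n+c_n$ in $\mathcal A\cup\{0\}$ so that $t_n$ depends only on $x_1,\dots,x_{n-1}$, and so that each member of $\mathcal A$ occurs for infinitely many even and infinitely many odd $n$. Define
$$g(x)=\big(T_nx_n-t_n(x)\,U_nx_n\big)_{n\ge1},\qquad S=g^{-1}(0). \tag{2.1}$$

LEMMA 2.1. *The set $S$ is a regular quadric, and its points of finite support are dense in it. For each $x$ the space $N(x)$ is isomorphic to the sum, of the same type as $X$, of the kernels of $T_n-t_n(x)U_n$.*

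By (i), $g$ is a continuous polynomial of degree at most two. Fix $x$, and let $D$ be the direct sum of the operators $T_n-t_n(x)U_n$. It is onto by (ii). Choose $w_n$ with $(T_n-t_n(x)U_n)w_n=U_nx_n$ and $\|w_n\|\le C\|x_n\|$, and put $\Gamma\xi=(\varphi_n(\xi)w_n)_n$. Then
$$g'(x)\xi=\big((T_n-t_n(x)U_n)\xi_n-\varphi_n(\xi)U_nx_n\big)_n=D(I-\Gamma)\xi. \tag{2.2}$$
The operator $\Gamma$ is a norm limit of operators of finite rank. Also $I-\Gamma$ is injective, because $\varphi_n$ involves only the coordinates before the $n$th. Hence $I-\Gamma$ is invertible. This proves regularity and the assertion about $N(x)$, which is infinite-dimensional by (iii).

Finally, the truncations $(x_1,\dots,x_n,0,\dots)$ of a point $x\in S$ lie in $S$ and converge to $x$. The segment joining two successive truncations also lies in $S$. Thus $x$ is joined to 0 by an arc in $S$.

Put $M_n=\ker T_n$, regarded as a subspace of $X$. The purpose of the family $\mathcal A$ is expressed by the next lemma.

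LEMMA 2.2. *Let $\zeta$ be a continuous map of an open part $O$ of $S$ into $X$, not identically zero. Then there are $a\in O$ and $t=\varphi+c\in\mathcal A$ such that*
$$t(a)=0,\qquad \varphi(\zeta(a))\neq0,$$
*and such that for all large $n$ with $t_n=t$ we have $a_n=0$ and $a+M_n\subset S$.*

Take $x\in O$ of finite support with $\zeta(x)\ne0$, and an index $m$ beyond its support. By (iii) there is $\xi\ne0$ in the kernel of $T_m-t_m(x)U_m$, and the whole line $x+\mathbb R\xi$ lies in $S$.

Choose a functional $\varphi^0$ which vanishes at neither $\xi$ nor $\zeta(x)$, scaled so that $\|\varphi^0\|\le1$ and $|\varphi^0(x)|\le1$. Let $t^i=\varphi^i+c^i\in\mathcal A$ converge pointwise to $\varphi^0-\varphi^0(x)$. For large $i$ the points
$$a^i=x-\frac{t^i(x)}{\varphi^i(\xi)}\,\xi$$
are defined, lie in $S$, and satisfy $t^i(a^i)=0$. They converge to $x$, and $\varphi^i(\zeta(a^i))\to\varphi^0(\zeta(x))\ne0$. We take $a=a^i$ and $t=t^i$ with $i$ large.

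Now let $n>m$, $t_n=t$ and $y\in M_n$. At $a+y$ the equations (2.1) before the $n$th are the same as at $a$. The $n$th reads $T_ny=0$, and the later ones are trivial. Hence $a+y\in S$.

LEMMA 2.3. *Suppose that an open part of $S$ carries a tangent field with modulus $\omega$ which is not identically zero. Then there is a constant $K$ such that, for infinitely many even $n$, some map $F_n$ of the unit ball of $M_n$ into $X_n$ is bounded by $K$, has modulus $K\omega$, and satisfies*
$$T_nF_n(y)=U_ny .$$

Apply Lemma 2.2 to the field $v$. Choose $0<\rho\le1$ so that, at the points of $S$ within $\rho$ of $a$, the field is defined and bounded and $|\varphi(v)|$ has a positive lower bound. Let $n$ be large and even with $t_n=t$, and let $x=a+\rho y$ with $y$ in the unit ball of $M_n$. Then $t_n(x)=0$, and the $n$th coordinate of (2.2) gives $T_nv_n(x)=\rho\,\varphi(v(x))\,U_ny$. The maps
$$F_n(y)=\frac{v_n(a+\rho y)}{\rho\,\varphi(v(a+\rho y))}$$
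therefore have the stated properties.

**3. The best exponent.** The following theorem shows that the range of exponents in Theorem 1.1 cannot be carried beyond $\min(p/2,2/p)$. This remains so if one asks only for a single nonzero field on some open part of the solution set.

THEOREM 3.1. *Let $1<p<\infty$, $p\ne2$, and $\alpha=\min(p/2,2/p)$. Every Banach space with a complemented subspace isomorphic to $\ell_p$ contains a regular quadric on whose open parts every tangent field with modulus $o(r^\alpha)$ is zero. Every Banach space with a complemented subspace isomorphic to $c_0$ contains a regular quadric on whose open parts every uniformly continuous tangent field is zero.*

The first statement applies to $\ell_p$, $L_p(0,1)$ and $W^{1,p}(0,1)$. The second applies to $C[0,1]$ and $C^1[0,1]$; in proving it we put $\alpha=0$.

In each case we shall give finite-dimensional spaces and operators $Q_n:V_n\to Y_n$ and $R_n:W_n\to Y_n$ of norm at most 1, with $Q_n$ onto uniformly in $n$. We take
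$$X_n=V_n\oplus W_n,\qquad T_n(u,y)=Q_nu,\qquad U_n(u,y)=R_ny,$$
finite direct sums carrying the sum of the norms. Conditions (i)–(iii) then hold, and $W_n\subset M_n$. If the theorem failed for (2.1), Lemma 2.3 would give, for infinitely many $n$, maps $F$ of the unit ball of $W_n$ into $V_n$ such that
$$Q_nF(y)=R_ny,\qquad \|F(y)\|\le K,\qquad \|F(y)-F(\bar y)\|\le\omega(\|y-\bar y\|). \tag{3.1}$$
Here $K$ and the bounded modulus $\omega(r)=o(r^\alpha)$ are independent of $n$. We show that this is impossible.

*The case $1<p<2$.* Let $\mu$ be a measure consisting of finitely or countably many atoms, of masses $\mu_i\le1$. Let $Z(\mu)=L_p(\mu)+L_2(\mu)$ have the quotient norm defined by the addition map
$$Q:L_p(\mu)\oplus L_2(\mu)\to Z(\mu). \tag{3.2}$$
Rosenthal showed that $Z(\mu)$ is isomorphic to a complemented subspace of $L_p$, with constants depending only on $p$.[6] We recall why. Let $f_i$ be independent symmetric variables with values $0,\pm1$ and $\mathbb E|f_i|=\mu_i$. The map $a\mapsto\sum a_if_i$ has norm at most 1 into $L_p$ from both $L_p(\mu)$ and $L_2(\mu)$, and hence from $Z(\mu)$. Its left inverse $h\mapsto(\mu_i^{-1}\mathbb E\,hf_i)_i$ is bounded, by duality and Rosenthal's inequality
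$$\Big\|\sum b_if_i\Big\|_{p'}\le C_p\max\big(\|b\|_{L_{p'}(\mu)},\,\|b\|_{L_2(\mu)}\big).$$
When there are finitely many atoms, a finite probability space suffices.

Now let $\mu$ have $n^2$ atoms of mass $1/n$. Take $Q_n$ to be (3.2), $W_n=Y_n=Z(\mu)$, and $R_n$ the identity. By Khintchine's inequality, finite-dimensional Euclidean spaces are uniformly isomorphic to uniformly complemented subspaces of $\ell_p$ for $1<p<\infty$. Thus the $\ell_p$-sum $X$ is isomorphic to a complemented subspace of $\ell_p$.

Suppose that $F=(F',F'')$ satisfies (3.1), so that $F'(y)+F''(y)=y$. Fix an integer $m$ with $Km^{1/p'-1/2}\le1/2$, and let $n\ge m$. Let $y$ have independent random values $\pm m^{-1/2}$ on $mn$ of the atoms and vanish elsewhere. Then $\|y\|_2=1$ and $\|y\|_{p'}=m^{1/p'-1/2}$, whence
$$\int F''(y)\,y\,d\mu=1-\int F'(y)\,y\,d\mu\ge\tfrac12 .$$
Changing the $i$th sign moves $y$ by at most $d_n=2m^{-1/2}n^{-1/p}$ in $Z(\mu)$. It therefore changes the $i$th value of $F''$ by at most $n^{1/2}\omega(d_n)$. Taking expectations gives
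$$\tfrac12\le mn\cdot\frac1n\cdot m^{-1/2}\cdot\tfrac12\,n^{1/2}\omega(d_n).$$
Thus $\omega(d_n)\ge(mn)^{-1/2}$, which is a fixed positive multiple of $d_n^{\,p/2}$. This contradicts $\omega(r)=o(r^{p/2})$.

*The case $p>2$.* Give $2n$ points the uniform probability measure. By Kashin's theorem[7] there is an $n$-dimensional space of functions on them in which $\|y\|_1\ge c\|y\|_2$, with an absolute constant $c>0$. Let $W_n=Y_n$ be this space with the $L_2$ norm, and let $R_n$ be the identity. Let $V_n$ be the space of all functions on the $2n$ points with the $L_p$ norm, and let $Q_n$ be the orthogonal projection onto $Y_n$.

The adjoint of $Q_n$ is the inclusion of $Y_n$ in $L_{p'}$, which is bounded below by $c$. So $Q_n$ is onto uniformly in $n$. Again $X$ is isomorphic to a complemented subspace of $\ell_p$.

Let $y$ be uniformly distributed on the unit sphere of $W_n$. By (3.1),
$$1=\frac1{2n}\sum_i\mathbb E\,F_i(y)\,y_i .$$
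Write $y_i=a_i\langle y,e_i\rangle$, where $e_i$ is a unit vector of $W_n$ and $0\le a_i\le(2n)^{1/2}$. The variable $\theta=\langle y,e_i\rangle$ has a distribution independent of $i$, and $\mathbb E\theta^2=1/n$. Reflection in the hyperplane orthogonal to $e_i$ preserves the distribution of $y$, reverses $y_i$, and changes $F_i$ by at most $(2n)^{1/p}\omega(2|\theta|)$. Consequently
$$2\le(2n)^{1/p+1/2}\,\mathbb E\big[\,|\theta|\,\omega(2|\theta|)\big].$$
There is a constant $L$ with $\omega(r)\le\frac14r^{2/p}+Lr$. Since $\mathbb E|\theta|^{1+2/p}\le n^{-1/2-1/p}$, we obtain $2\le1+4Ln^{1/p-1/2}$, which is false for large $n$.

*The case of $c_0$.* Take $V_n=\ell_\infty(\{-1,1\}^n)$, $W_n=\ell_\infty^n$, $Y_n=\ell_2^n$, and
$$Q_nu=\big(\mathbb E_\sigma\,u(\sigma)\sigma_i\big)_{i\le n},\qquad R_ny=n^{-1/2}y,$$
where $\sigma$ is uniform on $\{-1,1\}^n$. Khintchine's inequality in $L_1$ shows that $Q_n$ is onto uniformly in $n$. The $c_0$-sum $X$ is isomorphic to $c_0$.

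For $y$ uniform on $[-1,1]^n$, (3.1) gives
$$\tfrac13=\mathbb E_y\langle Q_nF(y),R_ny\rangle=\mathbb E_\sigma\mathbb E_y\Big[F(y)(\sigma)\;n^{-1/2}\sum\sigma_iy_i\Big]. \tag{3.3}$$
Choose $L$ with $\omega(r)\le\frac16+Lr$, and fix $\sigma$. The function
$$h(y)=\inf_{\bar y}\big(F(\bar y)(\sigma)+L\|y-\bar y\|_\infty\big)$$
is $L$-Lipschitz and differs from $F(y)(\sigma)$ by at most $1/6$. We have $\sum|\partial_ih|\le L$ almost everywhere, and integration by parts gives $\mathbb E\,hy_i=\frac12\mathbb E\,(1-y_i^2)\partial_ih$. The right side of (3.3) is thus at most $\frac16+\frac12Ln^{-1/2}$. This contradiction completes the proof.

Goldstine's sufficient condition for a minimum can hold only where $N(x)$ is isomorphic to a Hilbert space. Even this property, assumed at every point, does not restore Lipschitz fields.

THEOREM 3.2. *There is a regular quadric in a separable uniformly convex space such that every $N(x)$ is isomorphic to $\ell_2$, while every Lipschitz tangent field on an open part is zero.*

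The ingredients come from the real interpolation method.[8] Consider complex arrays $v=(v_{kj})$, with $k\in\mathbb Z$ and $j\ge1$. Let $V'$ and $V''$ be the spaces with norms $\|(2^{-k}v_{kj})\|_{4/3}$ and $\|(2^kv_{kj})\|_4$. Let $V=V'+V''$ be normed as a quotient of the $\ell_2$-sum of $V'$ and $V''$. We regard $V$ as a real space; it is uniformly convex, and so is the $\ell_2$-sum $X$ of countably many copies of it.

Let $(\tau v)_{kj}=v_{k+1,j}$, and take
$$X_n=Y_n=V,\qquad T_n=T=\tau-1,\qquad U_n=U=i(\tau+1).$$
Then $T-tU=(1-it)(\tau-\lambda)$, where $\lambda=(1+it)/(1-it)$ has absolute value 1. On $V'$ the shift $\tau$ is twice a surjective isometry, and on $V''$ it is half of one. Hence $\tau-\lambda$ has an inverse of norm at most 2 on each of these spaces. This gives (i) and (ii).

The kernel of $\tau-\lambda$ consists of the arrays $(\lambda^ky_j)$ which lie in $V$. The norm in $V$ is bounded on a set of arrays exactly when
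$$\sum_{k,j}\min\big(|2^{-k}v_{kj}|^{4/3},\,|2^kv_{kj}|^4\big)$$
is bounded there. When $|v_{kj}|=|y_j|$, summing two geometric series in $k$ shows that this expression is comparable to $\sum|y_j|^2$. The kernels are therefore isomorphic to $\ell_2$, uniformly in $t$. This gives (iii), and by Lemma 2.1 every $N(x)$ is isomorphic to $\ell_2$.

We shall use, here and in §4, the following differentiability theorem: a Lipschitz map of an open subset of a separable Banach space into a separable dual space has a bounded linear Gâteaux derivative at some point.[9]

A nonzero Lipschitz field would give, by Lemma 2.3 and differentiation, a bounded real-linear operator $A:\ker T\to V$ with $TA=U$ on $\ker T$. Identify a real finitely supported sequence $y$ with the array which is constant in $k$. Then
$$(Ay)_{kj}=(Ay)_{0j}+2ik\,y_j .$$
Let $k\ge0$, and let $y$ have $16^k$ entries $\pm4^{-k}$ and no others. Then $\|y\|_2=1$, $\|y\|_4=2^{-k}$ and $\|y\|_{4/3}=2^k$, so that $|\sum_jv_{kj}y_j|\le\sqrt2\,\|v\|$ for all $v\in V$. With $q(y)=\sum_j(Ay)_{0j}\,y_j$ it follows that
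$$|q(y)+2ik|\le C,$$
where $C$ is independent of $k$ and $y$. The case $k=0$ bounds $|q|$ by $C$ at each coordinate vector. The mean of $q(y)$ over the signs is an average of such values. Hence $2k\le2C$ for every $k$, which is absurd.

**4. A rigid quadric.** We turn from fields to maps. The maps considered need not be close to the identity, and their images need not be open.

THEOREM 4.1. *Let $1\le p<2$. There is a regular quadric $S$ in $L_p(0,1)$ with the following property. If $O$ is an open part of $S$ and $\Phi:O\to S$ satisfies*
$$C^{-1}\|x-\bar x\|\le\|\Phi(x)-\Phi(\bar x)\|\le C\|x-\bar x\|\qquad(x,\bar x\in O)$$
*for some constant $C$, then $\Phi(x)=x$ throughout $O$. When $p>1$, the same quadric has no nonzero tangent field with modulus $o(r^{p/2})$ on any open part.*

We first supply, for each $r$ with $p<r<2$, a quotient map $Q:V\to Z$ and a subspace $E\subset Z$ isomorphic to $\ell_r$.

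If $p=1$, let $Q$ be a quotient map of $V=\ell_1$ onto $Z=L_1(0,1)$. Let $E$ be the closed span of independent, identically distributed, symmetric $r$-stable variables.

If $p>1$, take for each $l\ge1$ and $k\in\mathbb Z$ a set of measure $2^{-kr}$, made of finitely many atoms of mass at most 1, all these sets being disjoint. Let $Q$ be the map (3.2) for the resulting measure, so that $V$ is isometric to $\ell_p\oplus\ell_2$. Let $h_l$ equal $2^k$ on the set with indices $(l,k)$, for each $k$, and vanish elsewhere. The norm of $Z(\mu)$ is bounded on a set of functions $h$ exactly when $\int\min(|h|^p,|h|^2)\,d\mu$ is bounded there. For $h=\sum a_lh_l$ this integral is
$$\sum_l\sum_k2^{-kr}\min\big(|2^ka_l|^p,\,|2^ka_l|^2\big),$$
which is comparable to $\sum|a_l|^r$ because $p<r<2$. The closed span $E$ of the $h_l$ is therefore isomorphic to $\ell_r$.[6]

In both cases $V$ and $Z$ are isomorphic to complemented subspaces of $L_p(0,1)$, with constants independent of $r$.

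Choose distinct numbers $r_n$ in $(p,2)$, and let $Q_n,V_n,Z_n,E_n$ correspond to $r_n$. Put
$$\begin{gathered}X_n=V_n\oplus Z_n,\qquad Y_n=Z_n\oplus(Z_n/E_n),\\ T_n(u,y)=(Q_nu,\;y+E_n),\qquad U_n(u,y)=(y,\,0).\end{gathered}\tag{4.1}$$
We use (4.1) for all $n$ when $p=1$. When $p>1$ we use it for odd $n$, and for even $n$ we use the finite-dimensional data from the first case of Theorem 3.1.

Conditions (i) and (iii) are clear, and (ii) follows by solving first for $y$ and then for $u$. The $\ell_p$-sum $X$ is isomorphic to a complemented subspace of $L_p(0,1)$. Let $S$ be the quadric (2.1). Lemma 2.3 produces even indices, so the proof of Theorem 3.1 gives the assertion about fields.

For the data (4.1) the kernel of $T_n-tU_n$ is
$$\{(u,y):\ y\in E_n,\ Q_nu=ty\}.$$
It always lies in $V_n\oplus E_n$. It contains $E_n$ when $t=0$, and it is isomorphic to a subspace of $V_n$ when $t\ne0$.

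LEMMA 4.1. *If $m$ is an index for which (4.1) is used and $t_m(x)\neq0$, then $N(x)$ contains no subspace isomorphic to $\ell_{r_m}$.*

Write $r=r_m$. By Lemma 2.1 it suffices to exclude an isomorphic embedding $A$ of $\ell_r$ in the $\ell_p$-sum of the kernels of $T_n-t_n(x)U_n$. Each of these kernels, including the $m$th, embeds in a finite sum of spaces $\ell_q$ with $q\ne r$. Every operator from $\ell_r$ to such an $\ell_q$ is strictly singular, and finite sums of strictly singular operators are strictly singular.[10]

Hence $A$, followed by the projection on finitely many coordinates, is bounded below on no infinite-dimensional subspace. We can therefore choose successive normalized blocks $z_k$ of $\ell_r$ such that $Az_k$ differs by less than $2^{-k}$ from a vector $w_k$, the $w_k$ having disjoint finite supports. Then $\|z_1+\dots+z_k\|=k^{1/r}$, whereas $\|A(z_1+\dots+z_k)\|$ grows like $k^{1/p}$. Since $p<r$, this is impossible.

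Suppose now that $\Phi$ is as in the theorem and is not the inclusion. Apply Lemma 2.2 to $\zeta(x)=\Phi(x)-x$. We obtain $a\in O$ and an odd index $m$ such that
$$a+E_m\subset S,\qquad t_m(\Phi(a))=t_m(a)+\varphi_m(\zeta(a))\ne0 .$$
On a small open ball about 0 in $E_m$, the map $y\mapsto\Phi(a+y)$ is defined and bi-Lipschitz, and $t_m$ vanishes at none of its values.

These values belong to $S$. They thus lie in the $\ell_p$-sum of the spaces $V_n\oplus E_n$ and the finite-dimensional $X_n$, which is a separable dual space, also when $p=1$. The map consequently has a Gâteaux derivative $A$ at some point $y$.

The lower Lipschitz bound makes $A$ an isomorphic embedding of $E_m$. Differentiating $g(\Phi(a+y))=0$ shows that its range lies in $N(\Phi(a+y))$. This contradicts Lemma 4.1, and the theorem is proved.

In particular, no open part of $S$ is bi-Lipschitz homeomorphic to an open subset of any normed space, since small translations would then move points of $S$. A minimum problem with this side condition cannot be reduced to a free one, near any point, by a bi-Lipschitz change of variables.

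The spaces $\ell_1$ and $\ell_2$ must be omitted from these theorems. In $\ell_2$ every kernel has a complement, and Goldstine's elimination applies. In $\ell_1$ we may lift the values $B(e_i,e_j)$ of the quadratic part through $g'(x)$, and so write $g(x+\xi)=g'(x)\big(\xi+H(\xi,\xi)\big)$ for $x\in S$, with $H$ a bounded bilinear map. The inverse function theorem then straightens the quadric.

Two cases are not decided here: whether Theorem 1.1 holds at the endpoint $\beta=2/p$ when $p>2$, and whether $L_p$ contains a rigid regular quadric when $p>2$.

---

[1] H. H. Goldstine, *Minimum problems in the functional calculus*, Bull. Amer. Math. Soc., vol. 46 (1940), pp. 142–149; see Lemma 2.3 and §3 there.

[2] L. Lusternik, Mat. Sbornik, vol. 41 (1934), pp. 390–401; L. M. Graves, *Some mapping theorems*, Duke Math. J., vol. 17 (1950), pp. 111–114. For later work see A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920. For a modern treatment which retains complements see J. Blot, *Rank theorem in infinite dimension and Lagrange multipliers*, arXiv:1710.02054.

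[3] For this device, and for other families of nearby nonisomorphic subspaces, see M. I. Ostrovskii, *Topologies on the set of all subspaces of a Banach space and related questions of Banach space geometry*, Quaestiones Math., vol. 17 (1994), pp. 259–319, and N. J. Kalton and M. I. Ostrovskii, *Distances between Banach spaces*, Forum Math., vol. 11 (1999), pp. 17–48. The device underlies the single equations used in Theorems 3.1 and 4.1.

[4] K. Ball, Geom. Funct. Anal., vol. 2 (1992), pp. 137–172. For general exponents see M. Mendel and A. Naor, *Spectral calculus and Lipschitz extension for barycentric metric spaces*, Anal. Geom. Metr. Spaces, vol. 1 (2013), pp. 163–199. Markov type 2 of $L_p$, $p>2$, is due to A. Naor, Y. Peres, O. Schramm and S. Sheffield, Duke Math. J., vol. 134 (2006), pp. 165–197. It says that the metric $\|x-y\|^{2/p}$ has Markov type $p$, while (1.2) gives reflexivity and metric Markov cotype $p$. The exponent $\min(p/2,2/p)$ also governs the extension problem; see A. Naor, Mathematika, vol. 48 (2001), pp. 253–271. Averaging arguments of the kind used in §3 go back to J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J., vol. 11 (1964), pp. 263–287.

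[5] R. G. Bartle and L. M. Graves, Trans. Amer. Math. Soc., vol. 72 (1952), pp. 400–413. A bounded linear surjection of Banach spaces has a continuous right inverse $s$ with $\|s(y)\|\le C\|y\|$.

[6] H. P. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables*, Israel J. Math., vol. 8 (1970), pp. 273–303. The presence of $\ell_r$ in these spaces for $p<r<2$ is also classical.

[7] B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat., vol. 41 (1977), pp. 334–351.

[8] The kernels are spaces of means in the sense of J.-L. Lions and J. Peetre, Publ. Math. IHES, vol. 19 (1964), pp. 5–68. The obstruction to a linear lifting is of the type found by N. J. Kalton and N. T. Peck, Trans. Amer. Math. Soc., vol. 255 (1979), pp. 1–30. See also B. Jawerth, R. Rochberg and G. Weiss, Ark. Mat., vol. 24 (1986), pp. 191–219.

[9] This is due to Aronszajn, Christensen and Mankiewicz. See Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, Providence, 2000, Chapter 6. Its use to linearize bi-Lipschitz embeddings is described in Chapter 7 there.

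[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Berlin, 1977, §§2.a and 2.c.
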